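\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}
\mainmatter

\title{Identifying a Causal Order among Groups of Variables under Unknown Nonlinear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Causal Order among Groups under Unknown Nonlinear Measurements}
\institute{}
\maketitle

\begin{abstract}
Methods that order groups of variables causally usually assume that the variables in the structural equations are measured directly. We let each group be observed through its own unknown one-to-one map, which need only be measurable. For linear models whose disturbance densities are positive and have bounded derivatives, we prove that the causal graph remains identifiable if no linear combination of a group's disturbances is Gaussian. For two groups we find the exact condition. These results come from a classification for the vector-valued post-nonlinear model, to our knowledge previously available only for scalars. Suppose that such a model holds in both directions, with densities that are also analytic and mechanisms whose ranges have interior in their affine hulls. Then, in the directions driven by the cause, the disturbance is an affine image of independent Gaussian, log-gamma and Dirichlet log-ratio blocks. Every such law occurs.
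\end{abstract}

\section{Introduction}

Causal questions often concern vectors, such as the activity patterns of brain regions, and several methods address them \cite{Kaw10,Jan10,EntHoy12,Wah23}. Entner and Hoyer \cite{EntHoy12} order such groups of variables by exploiting non-Gaussianity in a linear model, with arbitrary dependence inside each group. They leave violations of the model to future work. One violation is hard to avoid: an instrument records a nonlinear mixture of the variables in a region, and this mixture is unknown. The marginal distribution of a group then says nothing, since a suitable measurement makes it Gaussian. Any evidence about the order must lie in the dependence between the groups.

It is not obvious that enough evidence remains. Let $\gamma_0,\gamma_1$ be independent gamma variables of unit scale, and put $x=-\log\gamma_0$ and $y=x+\log\gamma_1$. This is a linear non-Gaussian model from $x$ to $y$. However,
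\begin{equation}\label{eq:lukacs}
x=\log(1+e^{y})-\log(\gamma_0+\gamma_1),
\end{equation}
and $\gamma_0+\gamma_1$ is independent of $y$ \cite{Luk55}. After a recoding of $y$, the data follow a linear model in the opposite direction. For scalars, Zhang and Hyv\"arinen \cite{ZhaHyv09} listed all examples of this kind by solving an ordinary differential equation. For vectors one meets a nonlinear system of partial differential equations, and dependence within a group could produce many new examples.

In this paper we determine the disturbances that permit a reversal in any dimension, under the smoothness and range conditions of Definitions~\ref{def:reg} and~\ref{def:rep}. Apart from products of scalar examples there is exactly one new family, derived from the Dirichlet distribution (Theorem~\ref{thm:class}). Every non-Gaussian example needs a mechanism that fails to fill its affine hull, as the positive function $\log(1+e^y)$ does (Theorem~\ref{thm:full}). This cannot happen in a linear model with positive densities. For such models, non-Gaussianity therefore identifies the graph under arbitrary one-to-one measurements, for any group sizes and any ranks of the connections (Theorem~\ref{thm:graph}).

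\section{Model and Problem Statement}

For $g=1,\dots,G$, let $\bx_g\in\R^{n_g}$ collect the variables of group $g$. We consider the model
\begin{equation}\label{eq:model}
\bx_g=\sum_{h\in\pa(g)}\bB_{g,h}\,\bx_h+\be_g,\qquad \bo_g=\varphi_g(\bx_g),
\end{equation}
where $\pa(g)$ denotes the parents of $g$ in a directed acyclic graph, the matrices $\bB_{g,h}$ are nonzero, and the disturbances $\be_1,\dots,\be_G$ are independent. Only the $\bo_g$ are observed. Each $\varphi_g$ is an unknown Borel map into a Euclidean space, one-to-one outside a null set. All disturbances are regular in the following sense.

\begin{definition}\label{def:reg}
A random vector is \emph{regular} if it has a strictly positive density with bounded partial derivatives of all orders.
\end{definition}

No moments are required. Multivariate Student laws are regular, and so is any law convolved with a nondegenerate Gaussian. These densities are also real analytic.

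The graph is \emph{identifiable} if every model of the form~\eqref{eq:model} with the same law of $(\bo_1,\dots,\bo_G)$ has the same graph. The competing model must have regular disturbances, but they may be Gaussian, and its group sizes may differ.

When the $\varphi_g$ are identity maps, \eqref{eq:model} is the model of \cite{Kaw10,EntHoy12}, which extends LiNGAM \cite{Shi06}. For scalar groups it is a post-nonlinear model \cite{ZhaHyv09}. Two other results on vectors are close to ours. G\"obler et al.\ \cite{Gob25} extend additive noise models \cite{Hoy09,Pet14} to directly observed groups. Their condition is that a certain differential equation fails, and they do not list its solutions. Morioka and Hyv\"arinen \cite{MorHyv24} allow an unknown nonlinear map for each group, but assume that groups interact through pairwise potentials between scalar variables, with conditions on these potentials and on their graph. Model~\eqref{eq:model} generally has no such form, because the density of $\be_g$ need not factorize.

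\section{Identifiability}

We first treat two groups, allowing nonlinear mechanisms, and then pass to many groups. The converse statements are proved in Section~\ref{sec:ex}, and everything else in the appendix.

\subsection{Deciding the Direction between Two Groups}

\begin{definition}\label{def:rep}
Let $U$ and $V$ be observed groups. A \emph{representation} $U\Rightarrow V$ is an equation $Z=X+E$ in some $\R^n$, where $Z$ is a Borel function of $V$ that determines $V$ almost surely, $X$ is a Borel function of $U$, and $E$ is regular and independent of $U$. After a shift, the affine hull of the support of $X$ is a linear subspace $L$. The representation is \emph{full} if this support equals $L$. It is \emph{admissible} if it is full, or if the support has an interior point in $L$ and the density of $E$ is real analytic.
\end{definition}

A linear mechanism applied to a cause with positive density gives a full representation. If $E$ has an analytic density, a smooth mechanism whose Jacobian has rank $n$ somewhere gives an admissible one for such a cause.

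\begin{definition}\label{def:exc}
A law on $\R^r$ is \emph{exceptional} if it is an invertible affine image of a vector with independent blocks, each having, up to a constant, one of the log-densities
\begin{equation}\label{eq:list}
-\tfrac12 z^2,\qquad bz-e^{z},\qquad
\sum_{i=1}^d b_iz_i-\Big(\sum_{i=0}^d b_i\Big)\log\Big(1+\sum_{i=1}^d e^{z_i}\Big),
\end{equation}
where $d\ge1$ and $b,b_0,\dots,b_d>0$. A vector is \emph{exceptional along $L$} (respectively \emph{Gaussian along $L$}) if the restrictions of its density to the cosets of $L$ are multiples of translates of one exceptional (respectively Gaussian) density on $L$.
\end{definition}

The second block is the logarithm of a gamma variable. The third is the vector of log-ratios of a Dirichlet vector.

\begin{theorem}\label{thm:class}
Let $U$ and $V$ be dependent, with admissible representations $U\Rightarrow V$ and $V\Rightarrow U$. Then the disturbance $E$ of $U\Rightarrow V$ is exceptional along $L$. Conversely, every exceptional law on $\R^n$ is the disturbance law of such a pair, with $L=\R^n$.
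\end{theorem}

Thus a disturbance outside the list rules out an admissible reversal, whatever the distribution of the cause. For $n=1$, the list consists of the three disturbance families of \cite{ZhaHyv09}.

\begin{theorem}\label{thm:full}
If both representations in Theorem~\ref{thm:class} are full, then $X$ is Gaussian and $E$ is Gaussian along $L$.
\end{theorem}

The idea of the proof is as follows. The mixed second derivatives of the joint log-density form a metric that is unaffected by recoding either group. This metric and its K\"ahler counterpart are known from optimal transport \cite{KimMcC10,KhaZha20}. If both representations hold, each curvature invariant of the metric is a function of the forward disturbance and also of the backward one. We show that such a function must be constant. The metric is then locally homogeneous, and the structure theory of homogeneous K\"ahler manifolds leaves only flat space and projective spaces. The former gives the first two blocks in~\eqref{eq:list}, and the latter give the third.

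\subsection{Identifying a Causal Order}

We return to Model~\eqref{eq:model}. An edge $a\to b$ is \emph{covering} if there is no other directed path from $a$ to $b$. It is \emph{Gaussian} if $\bB_{b,a}\be_a$ is Gaussian and $\be_b$ is Gaussian along the range of $\bB_{b,a}$.

\begin{theorem}\label{thm:graph}
In Model~\eqref{eq:model}, the graph is identifiable if no covering edge is Gaussian. For $G=2$ this condition is also necessary.
\end{theorem}

The condition holds if no nonzero linear combination of the coordinates of any $\be_g$ is Gaussian. If all the $\bB_{b,a}$ are injective, it is enough that no $\be_g$ is jointly Gaussian.

Once the graph is known, much of the measurement can be undone.

\begin{theorem}\label{thm:latent}
Let two models of the form~\eqref{eq:model}, the second marked by tildes, have the same graph, group sizes and observed law. Regard $\bx_g$ and $\tilde\bx_g$ as functions of $\bo_g$. For every edge $a\to b$, the vectors $\bB_{b,a}\bx_a$ and $\tilde\bB_{b,a}\tilde\bx_a$ are almost surely affine functions of each other. The same holds for $\bx_g$ and $\tilde\bx_g$ if the outgoing matrices $\bB_{b,g}$ have no common kernel, or if the ranges of the incoming matrices $\bB_{g,a}$ span $\R^{n_g}$.
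\end{theorem}

\subsection{Handling Nonlinear Mechanisms}

\begin{theorem}\label{thm:nonlin}
Replace the sum in~\eqref{eq:model} by a real analytic function $f_g(\bx_{\pa(g)})$. Assume that all groups have the same size, that the disturbances are regular with analytic densities, and that for each parent $a$ of $g$ the Jacobian $\partial f_g/\partial\bx_a$ is invertible somewhere. If no group with a parent has an exceptional disturbance, then every model of this kind with the same observed law has the same graph.
\end{theorem}

\section{Reversible Models}\label{sec:ex}

\subsubsection{The converse in Theorem~\ref{thm:class}.}
Independent reversible pairs can be concatenated, and representations can be transformed affinely. It therefore suffices to treat each block in~\eqref{eq:list}; all three densities are regular and analytic. A correlated Gaussian pair handles the first, and~\eqref{eq:lukacs} handles the second.

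For the third, take an invertible $(d+1)\times(d+1)$ matrix $M$ with positive entries. For $s,y\in\R^d$ put $u=(1,e^{s_1},\dots,e^{s_d})^T$ and $v=(1,e^{y_1},\dots,e^{y_d})^T$. Give $(s,y)$ the density proportional to
\[
(u^TMv)^{-(b_0+\dots+b_d)}\prod_{i=1}^d e^{b_i(s_i+y_i)}.
\]
It is integrable because $u^TMv\ge(\min M_{ij})(\sum u_i)(\sum v_j)$. Given $s$, the law of $y$ is the third law in~\eqref{eq:list}, shifted by the vector with coordinates $\log\big((M^Tu)_0/(M^Tu)_i\big)$. This shift has open range, since $M$ is invertible. The same holds with $s$ and $y$ exchanged.

\subsubsection{Necessity in Theorem~\ref{thm:graph}.}
Let the only edge $1\to2$ be Gaussian, and let $L$ be the range of $\bB_{2,1}$. Using conditional quantiles, recode $\bx_1$ as $(\bB_{2,1}\bx_1,W_1)$, with $W_1$ standard Gaussian and independent of the first part. In the coordinates $L\oplus L^\perp$ we have $\be_2=(\mu(e_0)+\xi,e_0)$ for some function $\mu$, where $\xi$ is Gaussian and independent of $e_0$. Hence $\bx_2$ can be recoded as $(\bB_{2,1}\bx_1+\xi,W_2)$, where $W_2$ is a standard Gaussian recoding of $e_0$. The recoded groups are dependent and have a nondegenerate joint Gaussian law. They therefore follow Model~\eqref{eq:model} with the edge $2\to1$.

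\medskip
Example~\eqref{eq:lukacs} shows that Theorem~\ref{thm:graph} fails if the competing model may have a disturbance supported on a half-line. Three questions remain open: the exact condition for $G>2$, mechanisms whose range is a curved set of lower dimension, and estimation from finite samples.

\appendix

\section{Proofs of Theorems~\ref{thm:class} and~\ref{thm:full}}

Write the two representations as $Z=X+E$ and $\tilde Z=\tilde X+\tilde E$. Let $p$ be the density of $E$, and put $\nu=\log p$ and $H=\nabla^2\nu$. Tildes mark the backward objects. A regular density is integrable and uniformly continuous, so $\nu\to-\infty$ at infinity. Consequently:
\begin{quote}
(N) For $t\ne0$, neither $\nu(\cdot+t)-\nu$ nor $\partial_t\nu$ is constant on any line with direction $t$.
\end{quote}

\subsection{Reduction to Smooth Maps of Full Rank}

\begin{lemma}\label{lem:red}
Under the assumptions of Theorem~\ref{thm:class}, $L$ and $\tilde L$ have the same dimension $r\ge1$. The restrictions of $p$ to the cosets of $L$ are multiples of translates of $p|_L$, which is integrable, and likewise for $\tilde p$. There are open sets $\Omega\subset L$ and $\tilde\Omega\subset\tilde L$, dense in the supports of $X$ and $\tilde X$, diffeomorphisms $\alpha:\Omega\to\tilde L$ and $\beta:L\to\tilde\Omega$, and a random vector $Y\in L$ such that:
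\begin{enumerate}
\item $X$ has a positive density on $\Omega$ and lies in $\Omega$;
\item $Y-X$ is independent of $X$ and has density proportional to $p|_L$;
\item $\alpha(X)-\beta(Y)$ is independent of $Y$ and has density proportional to $\tilde p|_{\tilde L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $X=a(\tilde Z)$ and $\tilde X=b(Z)$ for Borel maps $a,b$. The densities $m$ of $Z$ and $\tilde m$ of $\tilde Z$ are smooth and positive. The two factorizations of the joint density give, almost everywhere,
\begin{equation}\label{eq:joint}
\tilde m(\tilde z)\,p(z-a(\tilde z))=m(z)\,\tilde p(\tilde z-b(z)).
\end{equation}

\emph{Smoothness.} For every $\tilde z$, the right side divided by $\tilde m(\tilde z)$ is a probability density in $z$. By Scheff\'e's lemma it depends continuously on $\tilde z$ in $L^1$. The map $x\mapsto p(\cdot-x)$ is a homeomorphism from $L$ onto a closed subset of $L^1$. Hence $a$ has a continuous version. So has $b$, and then~\eqref{eq:joint} holds everywhere. The range of $a$ is dense in the support of $X$.

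By (N), the gradients of the functions $x\mapsto\nu(z_1-x)-\nu(z_2-x)$ on $L$ span $L$ at each point, so some of these functions form a local chart. By~\eqref{eq:joint}, their compositions with $a$ are smooth. Thus $a$ is smooth, and so is $b$.

\emph{The fibres of $b$.} We claim that
\begin{equation}\label{eq:fibre}
b(z_1)=b(z_2)\iff \nu(z_1+\cdot)-\nu(z_2+\cdot)\text{ is constant on }L.
\end{equation}
If $b(z_1)=b(z_2)$, then~\eqref{eq:joint} makes $\nu(z_1-x)-\nu(z_2-x)$ constant on the support of $X$, and hence on $L$ by admissibility. Conversely, the right side of~\eqref{eq:fibre} makes $\tilde\nu(\cdot-b(z_1))-\tilde\nu(\cdot-b(z_2))$ constant, and (N) applies. In the same way, $Db(z)t=0$ makes $\partial_t\nu$ constant on $z+L$, which is impossible for $0\neq t\in L$.

So $b$ is an injective immersion on each coset of $L$. This gives $\dim L\le\dim\tilde L$, with equality by symmetry. The dimension is positive because $U$ and $V$ are dependent. The images of the cosets are open in $\tilde L$, and by~\eqref{eq:fibre} any two are equal or disjoint. The range of $b$ is connected, so they all equal one set $\tilde\Omega$.

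\emph{The reduced variables.} Put $\beta=b|_L$ and $\pi=\beta^{-1}\circ b$. By~\eqref{eq:fibre}, for $t\in L$ we have $\pi(z+t)=\pi(z)+t$, and $p(z+t)$ is proportional to $p(\pi(z)+t)$. Fubini's theorem shows that $p|_L$ is integrable and that $\pi(E)$ has density proportional to it. Set $Y=\pi(Z)=X+\pi(E)$.

Symmetrically, put $\alpha=(a|_{\tilde L})^{-1}$ and $\tilde\pi=\alpha\circ a$. Then $\alpha(X)=\tilde\pi(\tilde Z)=\beta(Y)+\tilde\pi(\tilde E)$. This gives the third claim, and shows that $\alpha(X)$ has a positive density. \qed
\end{proof}

For the rest of this section we identify $L$ and $\tilde L$ with $\R^r$, and let $\nu,\tilde\nu$ denote the restricted log-densities and $H,\tilde H$ their Hessians. For $(x,y)\in\Omega\times\R^r$ write
\[
z=y-x,\qquad \tilde z=\alpha(x)-\beta(y).
\]
For fixed $x$ every value of $z$ occurs, and for fixed $y$ every value of $\tilde z$ occurs. Exchanging the two representations replaces $(\alpha,\beta)$ by $(\beta^{-1},\alpha^{-1})$. Equation~\eqref{eq:joint} becomes
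\begin{equation}\label{eq:fe}
\nu(z)-\tilde\nu(\tilde z)=u(x)+v(y)
\end{equation}
with smooth $u$ and $v$. Taking mixed derivatives and transposing, we obtain
\begin{equation}\label{eq:hess}
H(z)=D\alpha(x)^T\tilde H(\tilde z)D\beta(y)=D\beta(y)^T\tilde H(\tilde z)D\alpha(x).
\end{equation}
Let $N=\{\det H\neq0\}$ and $\tilde N=\{\det\tilde H\ne0\}$. Then $z\in N$ if and only if $\tilde z\in\tilde N$.

\subsection{Functions Common to Both Disturbances}

\begin{lemma}\label{lem:tight}
Let $X,Y$ be any random vectors such that the support of $Y-X$ is an affine space, and let $Q$ be continuous on that space. If $Q(Y-X)$ is independent of $X$ and is also independent of $Y$, then $Q$ is bounded.
\end{lemma}

\begin{proof}
Choose $R$ with $P(|X|>R)+P(|Y|>R)<1$, and let $s$ bound $|Q(z)|$ for $|z|\le2R$. If $Q$ is unbounded, the event $|Q(Y-X)|>s$ has positive probability. On this event $|X|>R$ or $|Y|>R$. But conditioning on it changes neither probability, a contradiction. \qed
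\end{proof}

We need the following form of Rosenlicht's theorem \cite[Sect.~1]{AFKKZ13}.
\begin{quote}
(F1) Let $\Gamma$ be generated by connected algebraic groups acting algebraically on $\C^k$. There is a finite sequence $\Gamma_1,\dots,\Gamma_j$ of these groups with $\Gamma q=\Gamma_1\cdots\Gamma_jq$ for all $q$. If all $\Gamma$-invariant rational functions are constant, then one orbit contains a nonempty Zariski-open set.
\end{quote}

\begin{lemma}\label{lem:inv}
Let $I$ and $\tilde I$ be smooth real functions on $N$ and $\tilde N$ such that $I(z)=\tilde I(\tilde z)$ whenever $z\in N$. Then $\nabla I=0$ wherever $H$ is negative definite.
\end{lemma}

\begin{proof}
\emph{Step 1: lines are mapped to lines.} Put $t(z)=H^{-1}\nabla I(z)$ and $\tilde t(\tilde z)=-\tilde H^{-1}\nabla\tilde I(\tilde z)$. Differentiating the hypothesis gives $\nabla I=-D\beta^T\nabla\tilde I=-D\alpha^T\nabla\tilde I$. With~\eqref{eq:hess} this yields
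\begin{equation}\label{eq:t}
D\alpha(x)\,t(z)=\tilde t(\tilde z)=D\beta(y)\,t(z).
\end{equation}
Along the line $s\mapsto(x+st(z),\,y+st(z))$ the value of $z$ is constant, and by~\eqref{eq:t} so is that of $\tilde z$. Hence
\begin{equation}\label{eq:lines}
\alpha(x+st(z))=\alpha(x)+s\tilde t(\tilde z),\qquad
\beta(y+st(z))=\beta(y)+s\tilde t(\tilde z)
\end{equation}
as long as $x+st(z)$ stays in $\Omega$. Since $\alpha^{-1}:\R^r\to\Omega$ is continuous, there is no first exit from $\Omega$. So~\eqref{eq:lines} holds for all real $s$.

\emph{Step 2: polynomial maps on cosets.} Let $W$ be the span of all $t(z)$, and $\tilde W$ that of all $\tilde t(\tilde z)$. We may assume $W\ne0$. By~\eqref{eq:lines}, $\Omega+W=\Omega$ and $\tilde\Omega+\tilde W=\tilde\Omega$. By~\eqref{eq:t},
\[
D\alpha(x)W\subset\tilde W\subset D\beta(y)W
\]
for all $x,y$, and comparing dimensions gives equalities. Thus $\alpha$ and $\beta$ map cosets of $W$ onto cosets of $\tilde W$.

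Fix $x\in\Omega$, and choose points $y_i$ such that the vectors $t(z_i)$ form a basis of $W$, where $z_i,\tilde z_i$ belong to $(x,y_i)$. The $\tilde t(\tilde z_i)$ then form a basis of $\tilde W$. Every $x'\in x+W$ has a partner $y$ with $z=z_i$. It also has a partner with $\tilde z=\tilde z_i$, because $\alpha(x')-\tilde z_i\in\beta(y_i)+\tilde W\subset\tilde\Omega$. By~\eqref{eq:lines}, $\alpha$ on $x+W$ and $\alpha^{-1}$ on $\alpha(x)+\tilde W$ are affine in each coordinate of these bases separately. They are therefore polynomial. By symmetry, $\beta^{-1}$ and $\beta$ are polynomial on cosets too.

\emph{Step 3: no polynomial invariants.} On a product of cosets $\mathcal C=(x+W)\times(y+W)$ we now have two polynomial actions of vector groups:
\[
(x',y')\mapsto(x'+s,\,y'+s),\qquad
(x',y')\mapsto\big(\alpha^{-1}(\alpha(x')+\tilde s),\,\beta^{-1}(\beta(y')+\tilde s)\big),
\]
with $s\in W$ and $\tilde s\in\tilde W$. Their orbits are the level sets of $z$ and of $\tilde z$ in $\mathcal C$.

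Condition $(X,Y)$ on the product $\mathcal C$ that contains it. This amounts to conditioning on the cosets of $X$ and of $Y-X$, so these two vectors stay independent. It also amounts to conditioning on the cosets of $Y$ and of $\alpha(X)-\beta(Y)$, so these stay independent as well. For almost every $\mathcal C$, Lemma~\ref{lem:tight} therefore shows that a polynomial invariant under both actions is bounded, and hence constant.

\emph{Step 4: an open orbit.} Fix such a $\mathcal C$. Complexify it and the two actions, and let $\Gamma$ be the group they generate. Write an invariant rational function in lowest terms. Each action multiplies its numerator and denominator by a polynomial in the group parameter that has no complex zero, and hence by $1$. By Step~3, applied to real and imaginary parts, the function is constant.

By (F1), the map $(g_1,\dots,g_j)\mapsto g_1\cdots g_jq$ is dominant for a dense set of real points $q\in\mathcal C$. It is polynomial with real coefficients, so it is a submersion at some real parameter. The real orbit of $q$ thus has an interior point, and so is open. Both real actions preserve the set $\{z\in N\}$ and the function $I$ on it. Hence the derivative of $I$ along $\mathcal C$ vanishes.

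This holds for almost every $\mathcal C$, so by continuity $\nabla I\perp W$ on all of $N$. In particular $t^THt=t^T\nabla I=0$. Where $H$ is definite, this forces $t=0$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

We use two results on K\"ahler manifolds. The first is Singer's theorem \cite{Sin60} in its local Hermitian form \cite{Sek78,ConNic99}; checking its hypothesis through scalar invariants follows \cite{PTV96}. The second is due to Dorfmeister and Nakajima \cite{DorNak88}.
\begin{quote}
(F2) Suppose that, for any two points of a connected K\"ahler manifold and any $k$, a unitary map between the tangent spaces matches the curvature tensors $R,\nabla R,\dots,\nabla^kR$. Then the manifold is locally homogeneous: its local holomorphic Killing fields span every tangent space.

\smallskip
(F3) A homogeneous K\"ahler manifold is a holomorphic fibre bundle over a homogeneous bounded domain. With the induced metric, the fibre is the product of a flat homogeneous K\"ahler manifold and a compact simply connected homogeneous one.
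\end{quote}

\paragraph{Step 1: the curvature invariants are constant.}
Since $\nu\to-\infty$, the function $\nu(z)-\theta^Tz$ has a local maximum for all small $\theta$. By Sard's theorem we may take $\theta$ to be a regular value of $\nabla\nu$. Hence $H$ is negative definite somewhere. Let $N_0$ be a component of the set where it is. The tube $\{w\in\C^r:w+\bar w\in N_0\}$ carries the K\"ahler metric
\[
g_{i\bar j}=-H_{ij}(w+\bar w).
\]
Consider a complete contraction of a product of tensors $\nabla^kR$, in which each unbarred index is paired with a barred one. It is a universal real polynomial in the derivatives of $g$ and in $1/\det g$. It is therefore a function $I$ of $z=w+\bar w$, and its formula defines $I$ on all of $N$.

The same formulas compute the curvature of the pseudo-Riemannian metric in which $w$ and $\bar w$ are replaced by independent real variables. The contractions are unchanged when these two variables are transformed separately. Take them to be $(y,-x)$. By~\eqref{eq:hess}, in the coordinates $(-\beta(y),\alpha(x))$ the metric has components $-\tilde H_{ij}(\tilde z)$. Hence $I(z)=\tilde I(\tilde z)$, where $\tilde I$ is the same expression formed from $\tilde\nu$. By Lemma~\ref{lem:inv}, $I$ is constant on $N_0$.

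\paragraph{Step 2: the tube is all of $\C^r$.}
The Ricci tensor has components $-\nabla^2\log\det(-H)$, and its norm is constant. So on $N_0$
\[
|\partial_t^2\log\det(-H)|\le c\,|t^THt|
\]
for some $c$. If $N_0\ne\R^r$, follow a segment from a point of $N_0$ to its first boundary point. The inequality keeps $\log\det(-H)$ bounded along the segment. Then $H$ is negative definite at the endpoint, a contradiction.

\paragraph{Step 3: a homogeneous model.}
By the first fundamental theorem of invariant theory, the contractions of Step~1 span the $U(r)$-invariant polynomials in the tensors $\nabla^kR$. Invariant polynomials separate the orbits of a compact group, so (F2) applies to $(\C^r,g)$.

Let $\mathfrak k$ be the Lie algebra of germs of holomorphic Killing fields at a point, $\mathfrak k_0$ the subalgebra vanishing there, and $K$ the simply connected group of $\mathfrak k$. The K\"ahler form at the point is a $2$-cocycle on $\mathfrak k$ with kernel $\mathfrak k_0$. So $\mathfrak k_0$ is the Lie algebra of a stabilizer in the coadjoint action on the dual of the corresponding central extension. Its connected subgroup $K_0$ is therefore closed. Thus $M=K/K_0$ is a simply connected homogeneous K\"ahler manifold, locally isomorphic to $(\C^r,g)$.

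As $\C^r$ is simply connected and $M$ is complete and analytic, a local isomorphism continues to a holomorphic local isometry $\Phi:\C^r\to M$ \cite[Ch.~VI, Sect.~6]{KobNom63}. Compose $\Phi$ with the projection to the bounded domain in (F3). The result is a submersion, and by Liouville's theorem it is constant. The domain is therefore a point, and
\[
M=\C^k\times F
\]
with $\C^k$ flat and $F$ compact, simply connected and homogeneous.

\paragraph{Step 4: reading off $\nu$.}
The translations $w\mapsto w+is$, $s\in\R^r$, preserve $g$. Local isometries of $M$ extend globally, so $\Phi(w+is)=h_s\Phi(w)$ for a connected abelian group $\{h_s\}$ of holomorphic isometries of $M$. This group acts on the two factors separately. Its generating fields span, over $\C$, the tangent space at $\Phi(0)$.

On $\C^k$ we diagonalize the linear parts of the $h_s$ and move the origin. The group then acts by translations on $k_1$ coordinates, and by rotations $e^{i\lambda_j^Ts}$ on the other $k_2$. By analytic continuation from $i\R^r$, the first components of $\Phi$ are affine in $w$ and the others are multiples of $e^{\lambda_j^Tw}$.

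The connected holomorphic isometry group of $F$ is compact and semisimple, and $F$ is a product of flag manifolds of its simple factors \cite{Bor54}. The $h_s$ act within a maximal torus, so the rank of this group is at least $\dim_\C F$.

On the other hand, the dimension of a flag manifold of a simple group of rank $d$ is the number of positive roots that involve a given nonempty set of simple roots. Fix one root in this set. Summing over the connected subdiagrams of the Dynkin diagram that contain it gives at least $d$ such roots. There are more unless the diagram is $A_d$ and the set is a single end node. Hence
\[
F=\prod\nolimits_l\C P^{d_l},
\]
each factor carrying a multiple of the Fubini--Study metric. The torus acts diagonally on homogeneous coordinates, so in affine coordinates the components of $\Phi$ are again multiples of exponentials $e^{\lambda_{lj}^Tw}$. None of the multiples is zero, because $\Phi$ is a local diffeomorphism.

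We now pull back the metric. The affine components contribute a constant positive semidefinite matrix $A$ of rank at most $k_1$. It is real, because $H$ and all the other contributions are. Up to an affine function, therefore,
\[
-\nu(z)=\tfrac12z^TAz+\sum_{j=1}^{k_2}c_je^{\lambda_j^Tz}
+\sum_l\kappa_l\log\Big(1+\sum_{j=1}^{d_l}c_{lj}e^{\lambda_{lj}^Tz}\Big)
\]
with positive $c_j,c_{lj},\kappa_l$. This expression involves at most $k_1+k_2+\sum_ld_l=r$ linear forms, and they are a basis since $H$ is invertible. Taking suitable shifts of them as coordinates splits $\nu$ into blocks of the form~\eqref{eq:list}. Integrability makes the parameters $b$ and $b_i$ positive. By Lemma~\ref{lem:red}, $E$ is exceptional along $L$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

Now $\Omega$ and $\tilde\Omega$ are dense in $\R^r$, and both $\nu$ and $\tilde\nu$ are exceptional. The gradients of the blocks in~\eqref{eq:list} range over a line, an open half-line and an open simplex. So $\nabla\nu(\R^r)$ is the interior of a polyhedron $\Delta$, which is all of $\R^r$ only in the Gaussian case. For each facet of $\Delta$ choose an affine function that vanishes on it and is positive inside, and let $\Pi$ be their product. Define $\tilde\Delta$ and $\tilde\Pi$ likewise.

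Differentiating~\eqref{eq:fe} in $x$ gives
\[
\nabla\nu(z)=-D\alpha(x)^T\nabla\tilde\nu(\tilde z)-\nabla u(x).
\]
For fixed $x$, the variable $z$ takes all values and $\tilde z$ a dense set of values. This invertible affine map therefore sends $\tilde\Delta$ onto $\Delta$, and facets onto facets. Hence
\[
\Pi(\nabla\nu(z))\,/\,\tilde\Pi(\nabla\tilde\nu(\tilde z))
\]
depends on $x$ only. Differentiating in $y$ shows in the same way that it depends on $y$ only, so it is constant.

The continuous function $1/\Pi(\nabla\nu(z))$ is thus also a function of $\tilde z$, and it is bounded by Lemma~\ref{lem:tight}. So $\Delta$ has no facet, and $\nu$ is quadratic. By symmetry, so is $\tilde\nu$. Equation~\eqref{eq:hess} now shows that $D\alpha$ and $D\beta$ are constant. Finally, fixing $y$ in the identity
\[
\log p_X(x)+\nu(y-x)=\log p_Y(y)+\tilde\nu(\alpha(x)-\beta(y))+\mathrm{const}
\]
for the densities of $X$ and $Y$ shows that $\log p_X$ is quadratic. \qed

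\section{Proofs for Many Groups}

In all our models, the joint law has the same null sets as the product of the laws of the groups. The conditional law of $\bo_b$ given its predecessors in a causal order determines the value of its mechanism. Hence the parents of $b$ are exactly those predecessors on which this conditional law depends. In particular, two models with the same observed law and a common causal order have the same graph.

\subsection{Proof of Theorem~\ref{thm:graph}}

Suppose that a competing model has a different graph, and take a causal order of it. This is not a causal order of the true graph. Let $b$ be the first group in it with a true parent that comes later, and let $S$ be the set of its predecessors. Then $S$ contains all true ancestors of its members. Let $J$ be the nonempty set of true proper ancestors of $b$ outside $S$. We condition on a typical value of $\bo_S$.

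In the true model, up to constants, $\bx_J$ is an invertible linear function of $\be_J$ and $\bx_b=\bB_{b,J}\bx_J+\be_b$. Here $\bB_{b,J}\ne0$ collects the connections from $J$ to $b$. This is a full representation $\bo_J\Rightarrow\bo_b$.

In the competing model, again up to constants, $\tilde\bx_b=\tilde\be_b$ and
\[
\tilde\bx_J=\mathbf C\tilde\bx_b+\mathbf T\tilde\be_J+\boldsymbol w.
\]
The matrix $\mathbf T$ is block triangular with identity diagonal, and $\boldsymbol w$ is a linear function of the disturbances outside $S\cup J\cup\{b\}$. Regularity is preserved by products, invertible linear maps and convolution. So this is a full representation $\bo_b\Rightarrow\bo_J$.

By Theorem~\ref{thm:full}, $\bB_{b,J}\bx_J$ is Gaussian and $\be_b$ is Gaussian along the range of $\bB_{b,J}$. Let $a$ be the last member of $J$ in a true causal order. A directed path from $a$ to $b$ can pass through neither $S$ nor another member of $J$, so $a\to b$ is a covering edge. The vector $\bB_{b,J}\bx_J$ is the sum of $\bB_{b,a}\be_a$ and an independent term. By Cram\'er's theorem, $\bB_{b,a}\be_a$ is Gaussian. Moreover, a vector that is Gaussian along a subspace is Gaussian along every smaller one. Hence the edge $a\to b$ is Gaussian. \qed

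\subsection{Proof of Theorem~\ref{thm:latent}}

Fix a group $b$ with parents, and write $\tilde\bx_b=\psi(\bx_b)$. Let $X=\sum_a\bB_{b,a}\bx_a$, with support $L$, and let $p=e^\nu$ be the density of $\be_b$. Define $\tilde X,\tilde L,\tilde p,\tilde\nu$ for the second model.

Almost surely, $\psi$ transports $p(\cdot-X)$ to $\tilde p(\cdot-\tilde X)$. Transport by $\psi$ preserves $L^1$ distances, and both families of translates are closed in $L^1$. Hence $\tilde X=h(X)$ for a homeomorphism $h:L\to\tilde L$, and $\psi$ transports $p(\cdot-x)$ to $\tilde p(\cdot-h(x))$ for every $x\in L$. Likelihood ratios are preserved as well. By continuity in $x$, for almost every $z$,
\begin{equation}\label{eq:lr}
\nu(z-x)-\tilde\nu(\psi(z)-h(x))\quad\text{does not depend on }x\in L.
\end{equation}
The chart argument in Lemma~\ref{lem:red} shows that $h$ and $h^{-1}$ are smooth.

Differentiate~\eqref{eq:lr} in $x$ and put $z=x+\be_b$. We find that $Dh(x)^T$ maps the law of $\nabla_{\tilde L}\tilde\nu(\tilde\be_b)$ to that of $\nabla_L\nu(\be_b)$, for every $x$. By (N), neither law lies in a hyperplane. The invertible linear maps preserving such a law form a compact group \cite{Bil66}. So the matrices $Dh(0)^{-1}Dh(x)$ are all orthogonal for one inner product, and $h$ is affine: $h(x)=\mathbf Mx+c$.

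It follows that $\sum_a(\tilde\bB_{b,a}\tilde\bx_a-\mathbf M\bB_{b,a}\bx_a)$ is almost surely constant, also under the product of the laws of the groups. Each term is then constant, which is the first claim.

If the outgoing matrices of $g$ have no common kernel, the first claim makes $\bx_g$ an affine function of $\tilde\bx_g$. This function is invertible, since $\bx_g$ has a density and the sizes agree. If instead the incoming ranges span, take $b=g$, so that $L=\tilde L=\R^{n_g}$. Substituting $x=z-t$ in~\eqref{eq:lr} and using (N) shows that $\psi(z)-\mathbf Mz$ takes a single value almost everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:nonlin}}

We reduce to two groups by the method of Peters et al.\ \cite{Pet14}. A group without children in both graphs has the same parents in both, and can be removed. If the graphs differ, repeated removal leaves a group $b$ that has no children in the true graph but has some in the competing one. Let $a$ be the last of these children in a causal order of the competing graph. Let $S$ consist of the predecessors of $a$ other than $b$.

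The factors of the competing density that involve $b$ involve only $S\cup\{a,b\}$. So the conditional law of $\bo_b$ given all other groups depends only on $S\cup\{a\}$, and this set contains the true parents of $b$. In the competing model $\bo_a$ and $\bo_b$ are dependent given $\bo_S$, so $a$ is one of those parents.

Given $\bo_S$, the two models thus provide representations $\bo_a\Rightarrow\bo_b$ and $\bo_b\Rightarrow\bo_a$. The causes have positive conditional densities. By analyticity, for almost every value of $\bo_S$ both Jacobians are invertible somewhere. Both representations are then admissible, with $L$ the whole space. By Theorem~\ref{thm:class}, $\be_b$ is exceptional, contrary to the assumption. \qed

\end{document}
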